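# The best approximation order of multivariate sum-of-squares splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp and Alizadeh proved that splines whose pieces lie in a fixed cone of weighted-sum-of-squares polynomials are dense among the nonnegative continuous functions, provided that the constant 1 is interior to the cone. The best possible rate in this theorem is determined. The error is measured in the uniform norm, in the worst case over the nonnegative functions in the unit ball of $C^s([0,1]^d)$, with $n$ knot intervals per axis chosen independently of the function. The optimal rate is $n^{-\min(s,6)}$ for $d=2$ and $n^{-\min(s,4)}$ for $d\ge3$. It is attained by quintic and cubic splines, respectively, with graded knots and certificates of fixed degree. No fixed semidefinite representable cone of nonnegative polynomials does better. With uniform knots, the best order of a weighted-sum-of-squares cone drops to $\min(s,3)$ for $d=2,3$ and to $\min(s,2)$ for $d\ge4$.

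## 1. Introduction

Arrival rates and densities are nonnegative, and their estimators should be nonnegative too. For univariate splines this constraint can be imposed exactly by semidefinite programming [1], with no loss in the order of approximation [2]. In several variables the set of all nonnegative splines still approximates well (see [11]), but it is hard to optimize over. Papp and Alizadeh [13] therefore require every piece to lie in a fixed cone of weighted-sum-of-squares (WSOS) polynomials. Their main theorem [13, Theorems 5 and 6] states that such splines are dense if 1 is interior to the cone and the subdivisions are asymptotically nested with mesh size tending to zero; see also [14]. It gives no rate.

The closest quantitative result is due to de Boor and Daniel [7], who showed that nonnegative B-spline coefficients may limit the order to two. Kirby and Shapero [11] raise the question of approximation power for nonnegative Bernstein coefficients. For semidefinite constraints, Scheiderer [18] and Bodirsky, Kummer and Thom [5] showed that many cones of nonnegative polynomials have no exact representation. Sharp rates for a fixed polynomial, as the degree of the certificate grows, have been announced in [3]. These results leave open what a *fixed* cone achieves as the knots are refined.

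This paper answers that question. Its contributions are the following: (1) explicit cones attain order six in two variables and order four in any number of variables, (2) no semidefinite representable cone exceeds order six in two variables or order four in three or more, and (3) the best order of a WSOS cone on uniform knots is also found, and it is strictly smaller. To our knowledge these orders were not known.

The order four bound adapts the induction of Fefferman and Phong [10], and the lower bounds adapt the scaling arguments of [18] and [5]. Nonnegative polynomials that are not sums of squares were used as obstructions to smooth decompositions in [6]. The principal new step is the order six bound, which rests on an approximate version of Hilbert's theorem on ternary quartics.

Section 2 states the results and reduces the upper bounds to a single cell. Section 3 solves the problem on a cell, using a lemma on quartics that is proved in Section 4. Section 5 contains the lower bounds.

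## 2. Approximation by piecewise weighted-sum-of-squares splines

### 2.1. Terminology and notation

Let $\Delta=[0,1]^d$, and let $\Pi_m$ be the space of polynomials of degree at most $m$ in each variable. By a *cone* we mean a convex cone $\Sigma\subseteq\Pi_m$ of polynomials nonnegative on $\Delta$. A *WSOS cone* consists of the sums $\sum_i w_i\sigma_i$, where the finitely many polynomial weights $w_i$ are fixed and nonnegative on $\Delta$, and each $\sigma_i$ is a sum of squares from a fixed finite-dimensional space of polynomials. A cone is *semidefinite representable* if it is a linear image of the set of positive semidefinite matrices in a linear space of symmetric matrices. WSOS cones are closed and semidefinite representable [13, Theorem 4].

Let $\mathbf A$ be a rectilinear subdivision of $\Delta$, and let $\|\mathbf A\|$ be the length of its longest knot interval. As in [13], $\mathcal P(\Sigma,\mathbf A)$ denotes the tensor product splines of degree $m$ with simple knots whose pieces, rescaled to $\Delta$, belong to $\Sigma$. For $s>0$ put
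$$E_s(\Sigma,\mathbf A)=\sup_{f\ge0,\ \|f\|_{C^s(\Delta)}\le1}\ \inf_{S\in\mathcal P(\Sigma,\mathbf A)}\|f-S\|_\infty ,$$
where $C^s$ is the Hölder space if $s$ is not an integer. Constants $C$ may depend on $d$, $s$ and the cone, but not on $f$ or the knots.

Let $\mathcal T_k$ be the WSOS cone generated by those polynomials
$$g^2\prod_{i=1}^d x_i^{\alpha_i}(1-x_i)^{\beta_i},\qquad \alpha_i,\beta_i\in\{0,1\},$$
that lie in $\Pi_k$. It contains the Bernstein basis, so 1 is in its interior. We write $\mathcal T_k(Q)$ for its rescaled copy on a box $Q$. For $m\le k$, the cone $\Sigma_{m,k}=\mathcal T_k\cap\Pi_m$ is semidefinite representable, and $\Sigma_{k,k}=\mathcal T_k$. We shall use the fact that an affine function nonnegative on $\Delta$ is a nonnegative combination of the $x_i$ and $1-x_i$.

### 2.2. The best order of approximation

For $d=1$ the cone $\mathcal T_m$ contains every nonnegative member of $\Pi_m$, so we assume $d\ge2$.

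**Theorem 1.** *Let $(r,k_0)=(6,42)$ if $d=2$, and $(r,k_0)=(4,6)$ if $d\ge3$. Let $s>0$.*

(a) *Let $\mathbf G_n$ have the knots $j^r/(j^r+(n-j)^r)$, $j=0,\dots,n$, on every axis. If $m\ge r-1$ and $k\ge\max(m,k_0)$, then*
$$E_s(\Sigma_{m,k},\mathbf G_n)\le Cn^{-\min(s,r)}.$$

(b) *For every semidefinite representable cone $\Sigma$ and every subdivision $\mathbf A$ with at most $n$ intervals per axis,*
$$E_s(\Sigma,\mathbf A)\ge C^{-1}n^{-\min(s,r)}.$$

The grading in part (a) cannot be omitted.

**Theorem 2.** *Let $r'=3$ if $d\in\{2,3\}$, and $r'=2$ if $d\ge4$. Let $s>0$.*

(a) *If $k\ge m\ge2$, then $E_s(\Sigma_{m,k},\mathbf A)\le C\|\mathbf A\|^{\min(s,r')}$ for every $\mathbf A$.*

(b) *If $\Sigma$ is contained in a WSOS cone and $\mathbf U_n$ is the uniform subdivision with $n$ intervals per axis, then $E_s(\Sigma,\mathbf U_n)\ge C^{-1}n^{-\min(s,r')}$.*

### 2.3. From cells to splines

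The familiar device of adding a constant, also used in [13], separates the smoothness constraints from the cone constraints.

**Lemma 3.** *Let $\mathcal T\subseteq\Pi_k$ be a cone with $1\in\operatorname{int}\mathcal T$. Let $S$ be a spline of degree $m\le k$ on $\mathbf A$ with $\|f-S\|_\infty\le\eta$. Suppose that on every cell $f$ is within $\eta$ of a polynomial whose rescaling lies in $\mathcal T$. Then $S+C\eta\in\mathcal P(\mathcal T\cap\Pi_m,\mathbf A)$.*

*Proof.* Let $\mathcal T$ contain the ball of radius $2/C$ about 1. A rescaled piece of $S$ equals $q+e$ with $q\in\mathcal T$ and $\|e\|_\infty\le2\eta$. Then $e+C\eta\in\mathcal T$. □

On arbitrary knots, unconstrained splines of degree $m$ approximate a continuous $f$ within $C$ times its modulus of continuity at $\|\mathbf A\|$. For integers $1\le l\le m+1$ they approximate within $C\|\mathbf A\|^l\|f\|_{C^l}$ [19, Chapter 12]. Lemma 3, with constants as local approximants, thus recovers the density theorem of [13] without nestedness.

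Higher orders require better local approximants. Write $Q_\varepsilon=[-\varepsilon,\varepsilon]^d$.

**Proposition 4.** *Let $g\ge0$ on $Q_1$, $\|g\|_{C^r(Q_1)}\le1$, and $0<\varepsilon\le1$. Then $|g-q|\le C\varepsilon^r$ on $Q_\varepsilon$*

(a) *for some sum $q$ of squares of cubic polynomials, if $r=4$ and $d$ is arbitrary;*

(b) *for some $q\in\mathcal T_{42}(Q_\varepsilon)$, if $r=6$ and $d=2$.*

We first deduce the upper bounds. It suffices to prove them for $s=r$ and $s=r'$, respectively. Larger $s$ follow by inclusion. If $s<r$ and $h\le1$, extend $f$, convolve with a kernel of width $h$ with vanishing moments, and add $Ch^s$. This gives $f_h\ge0$ with $\|f-f_h\|_\infty\le Ch^s$ and $\|f_h\|_{C^r}\le Ch^{s-r}$. Now take $h=1/n$. For Theorem 2, use $r'$ and $h=\|\mathbf A\|$.

*Proof of Theorem 1(a).* Consider a knot interval of length $h$ whose midpoint $z$ has distance $D$ from $\{0,1\}$. If it is the $j$th interval from the nearer endpoint, then $h\le Cj^{r-1}n^{-r}$ and $D\ge C^{-1}j^rn^{-r}$. Hence
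$$h\le CD^{1-1/r}/n. \tag{1}$$
Fix a smooth compactly supported $\chi:\mathbb R\to[-1,1]$ that is the identity on $[-\frac12,\frac12]$. If $h\le D$, put
$$\psi(X)=z+D\,\chi\big(nhX/(2D)\big).$$
This function takes values in $[0,1]$ and maps $[-1/n,1/n]$ affinely onto the interval. By (1), $|\psi^{(l)}|\le CD^{1-l/r}\le C$ for $1\le l\le r$. If $h>D$, then (1) gives $h\le Cn^{-r}$, and we put $\psi\equiv z$.

Given a cell, make this choice on each axis, and let $g(X)=f(\psi_1(X_1),\dots,\psi_d(X_d))$. Then $g\ge0$ and $\|g\|_{C^r}\le C$. On $Q_{1/n}$, the function $g$ is within $Cn^{-r}$ of the affinely rescaled restriction of $f$ to the cell. Apply Proposition 4 with $\varepsilon=1/n$, and then Lemma 3 with $\eta=Cn^{-r}$. □

*Proof of Theorem 2(a).* We may assume $h=\|\mathbf A\|\le1/(2d)$. If $d\ge4$, the affine Taylor polynomial of $f$ at a point of a cell $Q$, increased by $Ch^2$, is nonnegative on $Q$. It therefore lies in $\mathcal T_2(Q)$.

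Let $d\le3$. The cell lies in a simplex of diameter $O(h)$ contained in $\Delta$: at a suitable vertex of $Q$, extend the $d$ edges to length $dh$. The quadratic Taylor polynomial, increased by $Ch^3$, is nonnegative on this simplex. In barycentric coordinates it is a copositive quadratic form in at most four variables. By Diananda's theorem [9], it is the sum of a positive semidefinite form and a form with nonnegative coefficients. Hence it lies in $\mathcal T_2(Q)$. In both cases Lemma 3 applies. □

## 3. Sums of squares on a small cube

This section proves Proposition 4.

### 3.1. Reduction to monic polynomials

Let $\mathcal K$ be the compact set of polynomials of total degree at most $r$, with coefficients in $[-1,1]$, that are nonnegative on $Q_1$. The Taylor polynomial of $g$ of degree $r-1$, increased by $C|x|^r$, is a bounded multiple of a member of $\mathcal K$. So we may assume $g=P\in\mathcal K$.

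Replace $(P,\varepsilon)$ by $(\rho^{-r}P(\rho\,\cdot),\varepsilon/\rho)$, where $\rho\in[\varepsilon,1]$ is the least number for which the new polynomial is in $\mathcal K$. Then either $\varepsilon=1$, or $P$ has a coefficient $\pm1$ in some degree below $r$. When $\varepsilon$ is bounded away from zero, $q=0$ suffices. By compactness, we need only treat small $\varepsilon$ and $P$ in a neighborhood of a fixed $P_0\in\mathcal K$ that vanishes at the origin to order less than $r$. This order is even, say $2l$.

If $l=0$, then $\sqrt P$ has uniformly bounded derivatives near the origin. Otherwise, choose orthogonal coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ such that $P_0(0,y)$ has order exactly $2l$. Apply the Weierstrass preparation theorem, treating the coefficients of $P$ as additional variables. The unit is positive, and a shift $Y=y-\phi(x)$ removes the second coefficient of the monic factor. We obtain
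$$P=U^2\big(Y^2+c(x)\big)\quad\text{or}\quad P=U^2\big(Y^4+a(x)Y^2+b(x)Y+c(x)\big), \tag{2}$$
for $l=1$ and $l=2$, respectively.

After shrinking the neighborhoods, all these functions have uniformly bounded derivatives, and $\phi,a,b,c$ are as small as we wish. The roots of the monic factor then lie in the region where (2) holds. This factor is therefore nonnegative for all real $Y$, for $x$ in a fixed neighborhood of 0.

### 3.2. Order four

We show by induction on $d$ that $g=\sum_{i=0}^d g_i^2+O(\varepsilon^4)$ on $Q_\varepsilon$, where
$$|\partial^\alpha g_i|\le C\rho_i^{2-|\alpha|}\ \text{ on }Q_\varepsilon\text{ for }|\alpha|\le4,\quad\text{with some }\rho_i\in[\varepsilon,1]. \tag{3}$$
The case $d=0$ is trivial. Undoing the rescaling of Section 3.1 replaces $\rho_i$ by $\rho\rho_i$, so that reduction applies to this statement too.

If $l=0$, take $g_0=\sqrt P$ and $\rho_0=1$. If $l=1$, take $g_0=UY$ and $\rho_0=1$. Apply the induction hypothesis to $c$, after a fixed dilation, on the cube of radius $\sqrt d\,\varepsilon$. Multiplying the resulting functions by $U$ preserves (3), which completes the induction.

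The cubic Taylor polynomial $q_i$ of $g_i$ satisfies $|g_i-q_i|\le C\rho_i^{-2}\varepsilon^4$ and $|g_i+q_i|\le C\rho_i^2$ on $Q_\varepsilon$. Thus $|g_i^2-q_i^2|\le C\varepsilon^4$, proving Proposition 4(a). □

### 3.3. Order six in the plane

The second case of (2) requires the following lemma.

**Lemma 5.** *For every $M$ there is a $C$ with the following property. Let*
$$P=y^4+a(x)y^2+b(x)y+c(x)$$
*be nonnegative on $[-1,1]\times\mathbb R$, where $a,b,c$ are polynomials of degree at most 6 with coefficients bounded by $M$. Then for every $0<\varepsilon\le1$ there is a polynomial $t$ of degree at most 11 such that*
$$P(x,y)+C\varepsilon^6\ge\big(y^2-t(x)\big)^2\qquad(|x|\le\varepsilon,\ y\in\mathbb R).$$

We also use the matrix Markov–Lukács theorem [8]. A symmetric matrix polynomial of degree at most $2l$ that is positive semidefinite on $[-\delta,\delta]$ equals $A^{\mathsf T}A+(\delta^2-x^2)B^{\mathsf T}B$, for possibly rectangular matrix polynomials with $\deg A\le l$ and $\deg B\le l-1$.

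*Proof of Proposition 4(b).* A tilde denotes the Taylor polynomial of degree five at the origin. In the rotated coordinates, $|x|\le\delta=\sqrt2\,\varepsilon$ on $Q_\varepsilon$. So $\delta^2-x^2$ is a product of two affine functions nonnegative on $Q_\varepsilon$.

If $l=0$, square the Taylor polynomial of $\sqrt P$. If $l=1$, take $q=\tilde U^2(\tilde Y^2+\tilde c+C\varepsilon^6)$, and apply the Markov–Lukács theorem to $\tilde c+C\varepsilon^6$.

Let $l=2$. For $x$ in a fixed interval about 0, the polynomial
$$R(x,Y)=Y^4+\tilde aY^2+\tilde bY+\tilde c+Cx^6$$
is nonnegative. This follows from Taylor's theorem when $|Y|\le1$, and from the smallness of the coefficients when $|Y|\ge1$. After a fixed dilation of $x$, Lemma 5 gives
$$R+C\varepsilon^6=(Y^2-t)^2+(Y,1)\,N(x)\,(Y,1)^{\mathsf T},$$
where $\deg N\le22$ and $N\succeq0$ on $[-\delta,\delta]$. Decompose $N$ as above, substitute $\tilde Y$ for $Y$, and multiply by $\tilde U^2$. The result is within $C\varepsilon^6$ of $P$ on $Q_\varepsilon$. Each of its weighted squares has total degree at most $2(11+5+5)=42$. □

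## 4. Monic quartics on a strip

This section proves Lemma 5. Marshall [12] showed that every polynomial nonnegative on a strip is a weighted sum of squares, but we need a degree bound independent of the polynomial. The resolvent cubic used below also appears in Pfister and Scheiderer's proof of Hilbert's theorem [15]. We combine it with Chebyshev alternation and a count of zeros.

### 4.1. Normalization

Suppose that for each $n$ some pair $(P,\varepsilon)$ violates the lemma with $C=n$. We suppress the index $n$, take it large, and pass to subsequences freely.

For suitable constants $t$ and $C_1$ depending only on $M$, we have $P+C_1\ge(y^2-t)^2$ on the whole strip. Hence $n\varepsilon^6<C_1$. Absorb $n\varepsilon^6$ into $P$ and enlarge $M$. Now $P\ge n\varepsilon^6$ on the strip, and the pair is *unsolvable*: no $t$ of degree at most 11 satisfies $P\ge(y^2-t)^2$ for all $|x|\le\varepsilon$ and all $y$.

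We rescale twice, preserving unsolvability. Write $a_i,b_i,c_i$ for the coefficients of $x^i$ in $a,b,c$. First pass to
$$\big(\rho^{-6}P(\rho x,\rho^{3/2}y),\ \varepsilon/\rho\big),$$
with the least $\rho\in(0,1]$ that keeps the coefficients bounded by $M$. It exists because $c_0>0$. We still have $P\ge n\varepsilon^6$, so $\varepsilon\to0$. By minimality of $\rho$, these polynomials have a limit $P^1$ in which one of $a_0,\dots,a_2$, $b_0,\dots,b_4$, $c_0,\dots,c_5$ is nonzero.

Next pass to
$$\big(\sigma^{-4}P(\sigma x,\sigma y),\ \delta\big),\qquad\delta=\varepsilon/\sigma,$$
with the least $\sigma\in[\varepsilon^{3/4},1]$ that keeps the coefficients bounded by $M$. From now on $P$ denotes this polynomial and $P^0$ its limit. We have $\delta\to0$, and on the strip
$$P\ge\mu:=n\varepsilon^6/\sigma^4\ge n\delta^{12}. \tag{4}$$

**Lemma 6.** *Suppose that $P^0$ has no terms of total degree below four. Then $\mu=n\sigma^4$, the terms of $P$ of total degree above four have coefficients $O(\sigma)$, and $P^0$ is a quartic form different from $y^4$.*

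*Proof.* If $\sigma>\varepsilon^{3/4}$, then by minimality some term of $P$ of degree below four has coefficient $\pm M$. So $\sigma=\varepsilon^{3/4}\to0$. This gives all assertions except $P^0\ne y^4$, and shows that $P^1-P^0$ has only terms of degree above four.

Suppose $P^0=y^4$. Then $P^1(x,0)\ge0$ forces $c_5=0$ in $P^1$, after which $P^1(x,\pm|x|^{3/2})\ge0$ forces $b_4=0$. This contradicts the first normalization. □

### 4.2. The resolvent cubic

For fixed $x$, the roots of $P(x,\cdot)$ are $u\pm iv$ and $-u\pm iv'$, with $0<v\le v'$. Define
$$t_1=-u^2-\tfrac12(v^2+v'^2),\qquad t_2=u^2-vv',\qquad t_3=u^2+vv'. \tag{5}$$
These are continuous in $x$, with $t_1\le t_2<t_3$ and $t_3>0$. Since $t_3-t_1=2u^2+\frac12(v+v')^2$ and $P(x,u)=v^2(4u^2+v'^2)$, we have
$$|a|+|b|^{2/3}+|c|^{1/2}\le C(t_3-t_1),\qquad \mu\le2t_3^2. \tag{6}$$

Write $P-(y^2-t)^2=\alpha y^2+by+\gamma$, where $\alpha=a+2t$ and $\gamma=c-t^2$. At $t=u^2\pm vv'$ one finds $\alpha=(v\pm v')^2$, $\gamma=u^2(v\mp v')^2$ and $4\alpha\gamma=b^2$. Together with $t_1+t_2+t_3=-a/2$, this gives
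$$F:=4\alpha\gamma-b^2=-8\prod_i(t-t_i),\qquad Z:=\gamma-\alpha t=\tfrac18\partial_tF=-\sum_{i<l}(t-t_i)(t-t_l). \tag{7}$$
If $t_2\le t\le t_3$, then $\alpha,\gamma,F\ge0$, so $P\ge(y^2-t)^2$. Also $Z\ge0$ when $t=t_2$, and $Z<0$ when $t\ge t_3$.

With $H=\gamma+\alpha t=c+at+t^2$ we have
$$Z^2+tF=H^2-tb^2\ge0. \tag{8}$$
The inequality is clear for $t<0$. For $t\ge0$ the expression equals $P(x,\sqrt t)P(x,-\sqrt t)$, so it is at least $\mu^2$.

Rellich's theorem [16] states that the roots of a monic real-rooted polynomial, with coefficients analytic in one real parameter, can locally be labeled analytically. Let $\theta_1,\theta_2,\theta_3$ be such a labeling near $x=0$ for the cubic belonging to $P^0$. Fix $K$ larger than the absolute values of their Taylor coefficients of orders at most 11.

### 4.3. Alternation

Among the polynomials $t=\sum_{i=0}^{11}\tau_ix^i$ with all $|\tau_i|\le K$, choose one that minimizes
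$$\max_{|x|\le\delta}\ \max\{t-t_3,\ t_2-t\}.$$
The minimum is positive, by unsolvability. Call a point where the maximum is attained *high* if $t>t_3$ there, and *low* if $t<t_2$. Substituting $t(x)$ makes $\alpha,F,Z,H$ polynomials in $x$ with bounded degrees and coefficients.

Let $j$ be the least index with $|\tau_j|=K$, and put $j=12$ if there is none. We claim that there are alternately high and low points $x_0<\dots<x_j$, where for $j\le11$ the point $x_j$ is low if $\tau_j=K$ and high if $\tau_j=-K$.

Indeed, suppose the extremal points form $l+1$ consecutive blocks of alternating type. Some polynomial of degree $l$, with one zero between consecutive blocks, is positive at the low points and negative at the high points. Adding a small positive multiple of it to $t$ lowers the maximum, so this perturbation must be infeasible. If $j=12$, this means $l\ge12$. Otherwise either $l>j$, or $l=j$ and the leading coefficient has the sign of $\tau_j$. Each case gives the claim.

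In every interval $(x_{l-1},x_l)$ the graph of $t$ meets both $t_2$ and $t_3$. This gives two zeros of $F$ and one of $Z$. If $j=12$, the interpolation error formula yields $F=O(\delta^{24})$ and $Z=O(\delta^{12})$ on $[-\delta,\delta]$. At a high point, (8) then gives $\mu^2\le C\delta^{24}$, contradicting (4). Hence $j\le11$.

### 4.4. Counting zeros

A superscript 0 denotes a limit as $n\to\infty$. Let $\nu_i$ be the order of $D_i=t^0-\theta_i$ at 0. By the choice of $K$ we have $\nu_i\le j$. In case of equality, the leading coefficient of $D_i$ has the sign of $\tau_j$.

Fix a small $\omega>0$ such that those of $F^0,Z^0,t^0$ that are not identically zero have no complex zeros in $0<|x|\le\omega$. All zeros below are counted in the disc $|x|<\omega$, with multiplicity. By Hurwitz's theorem, $F$ has exactly $\nu_1+\nu_2+\nu_3$ zeros.

Say that $D_i$ has a *mismatch* on the right if $x_j$ is high and $D_i(\omega)<0$, or if $x_j$ is low and $D_i(\omega)>0$. Define a mismatch on the left in the same way, using $x_0$ and $-\omega$. Let $\kappa_i\in\{0,1,2\}$ count the mismatches of $D_i$. The sign rule for $x_j$ gives $\kappa_i=2$ if $\nu_i=j$, and parity gives $\kappa_i=1$ if $\nu_i=j-1$. So in all cases
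$$j+\kappa_i\ge\nu_i+2. \tag{9}$$

Suppose there are $l$ mismatches on the right. If $x_j$ is high, then $t$ meets at least $l$ of the $t_i$ in $(x_j,\omega)$. If $x_j$ is low, it meets at least $l-1$ of them. The same holds on the left. Simultaneous meetings give multiple zeros of $F$, by Rellich's theorem. If $\beta\le2$ is the number of low ends of the alternation, it follows that
$$\nu_1+\nu_2+\nu_3\ge2j+\kappa_1+\kappa_2+\kappa_3-\beta .$$
Applying (9) to the two indices other than $i$, we get
$$\nu_i\ge4+\kappa_i-\beta\ge2\qquad(i=1,2,3). \tag{10}$$

Thus the $\theta_i$ differ by $O(x^2)$. By the limit of (6), Lemma 6 applies. We can therefore write $\theta_i=\lambda_ix^2$, with $\lambda_1\le\lambda_2\le\lambda_3$ not all equal, and $t^0=\lambda_0x^2+O(x^3)$.

Whenever $\lambda_i\ne\lambda_0$ we have $\nu_i=2$. Then (10) forces $\beta=2$ and $\kappa_i=0$, so $\lambda_i>\lambda_0$. This happens for some $i$. Consequently $x_0$ and $x_j$ are low, $j$ is even, $\tau_j=K$, and $j\ge4$ by (9).

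Suppose $\lambda_2>\lambda_0$. By (7), $Z^0$ begins with a negative multiple of $x^4$. So $Z$ has four zeros and is negative at $\pm\omega$. It is also negative at the high points $x_1,x_3$. But it is nonnegative somewhere in each of $(-\omega,x_1)$, $(x_1,x_3)$, $(x_3,\omega)$, which requires six zeros.

Hence $\lambda_0=\lambda_1=\lambda_2$. In (5), $t_1=t_2$ means $u=0$ and $v=v'$. The common value is therefore $-\lambda$, where $\lambda=\lambda_3>0$.

Now $D_1=D_2$, and each mismatch of $D_1$ gives a meeting with $t_2$ outside $[x_0,x_j]$. Therefore $2\nu_1+2\ge2j+\kappa_1$. With (9) this yields $\nu_1=j$ and $\kappa_1=2$. Writing $W=-tF$, we conclude that
$$t^0=-\lambda x^2+\cdots,\qquad Z^0=4\lambda Kx^{j+2}+\cdots,\qquad W^0=(4\lambda K)^2x^{2j+4}+\cdots. \tag{11}$$
Moreover, the meetings just counted exhaust the $2j+2$ zeros of $F$. These zeros are thus real and simple. From left to right, they are meetings with $t_2,t_2,t_3,t_3,\dots,t_3,t_3,t_2,t_2$.

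### 4.5. The remaining configuration

We exclude this configuration by comparing the zeros of $W$ and $Z^2$. By (11), $t$ has two zeros and is negative at $\pm\omega$. Since $t_3>0$, these zeros are real and enclose all meetings with $t_3$. So $W$ has real zeros $w_1\le\dots\le w_{2j+4}$.

At a zero of $t$ we have $Z=c>0$. At a meeting with $t_2$ we have $Z>0$, since the zero of $F$ is simple and so $t_1<t_2$ there. At a meeting with $t_3$ we have $Z<0$. The signs of $Z(w_1),\dots,Z(w_{2j+4})$ are therefore
$$+,+,+,\ -,-,\ +,+,\ \dots,\ -,-,\ +,+,+ .$$

By (8), the real zeros of $Z$ lie where $W\le0$, that is, in the intervals $J_l=[w_{2l+1},w_{2l+2}]$, $0\le l\le j+1$. Each of $J_1,\dots,J_j$ contains an odd number of them, and each of $J_0,J_{j+1}$ an even number. Let $z_l$ be the least zero of $Z$ in $J_l$, for $1\le l\le j$. The two remaining zeros $\xi,\xi'$ are either nonreal conjugates, or real numbers $\xi\le\xi'$ in the same $J_l$.

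Consider, away from their jumps, the step functions
$$N_0(x)=\#\{l:w_l<x\}-2\#\{l:z_l<x\},\qquad N(x)=N_0(x)-2\cdot\mathbf 1_{x>\operatorname{Re}\xi}-2\cdot\mathbf 1_{x>\operatorname{Re}\xi'} .$$
The function $N_0$ equals 0 before $w_1$, equals 4 after $w_{2j+4}$, and takes values in $\{1,2,3\}$ in between. In the real case it is constant and odd on $(\xi,\xi')$. Hence $N$ changes sign at most once, from positive to negative, at a point $x^*\in\{\operatorname{Re}\xi,\operatorname{Re}\xi'\}$. Also $|N|\ge1$ between the smallest and the largest real part of a zero of $WZ$, and $N=0$ outside that range.

Let $\varrho>0$ be the greatest distance from $x^*$ to a zero of $WZ$. Integration by parts gives
$$\sum_{W(w)=0}(w-x^*)^2-2\sum_{Z(z)=0}(z-x^*)^2=2\int(x^*-x)N(x)\,dx+4(\operatorname{Im}\xi)^2\ge\varrho^2. \tag{12}$$

Both $x^*$ and $\varrho$ tend to zero. Substitute $x=x^*+\varrho X$. By (11), along a subsequence
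$$\varrho^{-2}t\to t^*,\qquad\varrho^{-j-2}Z\to Z^*,\qquad\varrho^{-2j-4}W\to W^*.$$
The limits have degrees $2$, $j+2$ and $2j+4$. Their leading coefficients are the coefficients displayed in (11), and all their zeros lie in $|X|\le1$. So $(Z^*)^2$ and $W^*$ have the same leading term. By (12), the second power sums of their zeros differ. Newton's identities then give
$$\deg\big((Z^*)^2-W^*\big)\ge2j+2. \tag{13}$$

We now bound the same degree from above. For $2\le X\le3$ we have $t\le-\varrho^2/C$. On this interval (8) gives $H=O(\varrho^{j+2})$ and $b=O(\varrho^{j+1})$, and then $\alpha=(H-Z)/(2t)=O(\varrho^j)$. As the degrees are bounded, we may assume $\varrho^{-j-2}H\to H^*$ and $\varrho^{-j-1}b\to b^*$. Put
$$e=c-a^2/4=H-\alpha^2/4 .$$
Since $j\ge4$, we also have $\varrho^{-j-2}e\to H^*$.

The high point $x_1$ lies between two zeros of $W$, so $t(x_1)=O(\varrho^2)$. Lemma 6 and (6) give
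$$n\sigma^4=\mu\le2t(x_1)^2\le C\varrho^4,$$
and therefore $\sigma/\varrho\to0$. By Lemma 6, the derivatives of $e$ of order at least five, and those of $b$ of order at least four, are $O(\sigma)$ on $[-1,1]$.

The coefficient of $X^i$ in $\varrho^{-j-2}e$ is thus $O(\sigma/\varrho)$ for $i\ge j+1$. The same holds in $\varrho^{-j-1}b$ for $i\ge j$. So $\deg H^*\le j$ and $\deg b^*\le j-1$. By (8),
$$(Z^*)^2-W^*=(H^*)^2-t^*(b^*)^2$$
has degree at most $2j$. This contradicts (13) and proves Lemma 5. □

## 5. Lower bounds

A subdivision with at most $n$ intervals per axis has a cell whose sides all have length at least $1/n$. Let $\Lambda$ be the rescaling of this cell onto $\Delta$. For a fixed nonzero smooth bump $\varphi\ge0$ supported inside $\Delta$, the function $n^{-s}\varphi\circ\Lambda$ has bounded $C^s$ norm. Since $\varphi\notin\Pi_m$, we get $E_s\ge C^{-1}n^{-s}$.

Similarly, suppose that a polynomial $p_1\notin\overline\Sigma$ of total degree $l$ is nonnegative on $\Lambda(\Delta)$. Then $n^{-l}p_1\circ\Lambda$ is nonnegative on $\Delta$ and has bounded coefficients. Hence
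$$E_s(\Sigma,\mathbf A)\ge C^{-1}n^{-l}\qquad\text{for every }s>0. \tag{14}$$
It remains to find $p_1$.

*Proof of Theorem 1(b).* We follow the method of [18], where the factorization step is credited to Hanselka. Write $\Sigma=\{\pi(G):G\in L,\ G\succeq0\}$, with $L$ a linear space and $\pi$ linear. After restricting to the range of a feasible matrix of maximal rank, we may assume that $L$ contains a positive definite matrix.

For each $x\in\Delta$, conic duality gives a symmetric matrix $R(x)$ with $\pi(G)(x)=\operatorname{tr}(GR(x)^2)$ for all $G\in L$. We can choose $R$ semialgebraic, and hence analytic near some interior point $\xi$ [4]. For $G\succeq0$, the value $\pi(G)(x)$ is the sum of the squares of the entries of $G^{1/2}R(x)$. So near $\xi$ all members of $\Sigma$ are sums of squares from one finite-dimensional space $V$ of analytic functions. The same holds for $\overline\Sigma$, because the integral of a sum of squares bounds its Gram matrix.

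Choose a basis $v_i$ of $V$ whose lowest homogeneous parts at $\xi$, of degrees $o_i$, are linearly independent. As $\tau\to0^+$, the functions $v_i^\tau(X)=\tau^{-o_i}v_i(\xi+\tau X)$ converge to these forms uniformly on $\Delta$. Let
$$p=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1\quad(d=2),$$
$$p=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2-4x_1x_2x_3+1\quad(d\ge3).$$
These polynomials, due to Motzkin and to Choi and Lam, have degree $r$. They are nonnegative on $\mathbb R^d$ and are not sums of squares [17].

Suppose $p((x-\xi)/\tau)\in\overline\Sigma$ for all small $\tau>0$. Then $p=(v^\tau)^{\mathsf T}G_\tau v^\tau$ on $\Delta$, with $G_\tau\succeq0$. Integration over $\Delta$ shows that $G_\tau$ is bounded. Passing to a limit writes $p$ as a sum of squares of polynomials, a contradiction. So (14) applies to $p_1=p((x-\xi)/\tau)$ for some $\tau$. □

*Proof of Theorem 2(b).* We may assume that $\Sigma$ is a WSOS cone with nonzero weights $w_i$. We use monomial scaling, as in [5]. For $d=2,3$ let
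$$p=x_1^2x_2+x_1x_2^2-3x_1x_2+1.$$
For $d\ge4$ let $p$ be the Horn form
$$(x_1+\dots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1)$$
with its fifth variable set to 1. In both cases $p$ has degree $r'$ and is nonnegative on the nonnegative orthant, while $p(x_1^2,\dots,x_d^2)$ is not a sum of squares [5, Examples 3.3 and 3.4].

Choose positive $e_1,\dots,e_d$ that are linearly independent over $\mathbb Q$, and put $T_\tau x=(\tau^{e_1}x_1,\dots,\tau^{e_d}x_d)$. As $\tau\to0^+$, suitable positive multiples $w_i^\tau$ of $w_i\circ T_\tau$ converge to monomials $x^{\alpha_i}$.

Suppose $p\circ T_\tau^{-1}\in\Sigma$ for all $\tau>0$. Then $p=\sum_iw_i^\tau\sigma_i^\tau$, with sums of squares $\sigma_i^\tau$ of bounded degree. Integration over $\Delta$ bounds the $\sigma_i^\tau$. In the limit, $p=\sum_ix^{\alpha_i}\sigma_i$, so $p(x_1^2,\dots,x_d^2)$ is a sum of squares, a contradiction.

Hence some $p_1=p\circ T_\tau^{-1}$ lies outside the closed cone $\Sigma$. Apply (14) to the cell at the origin, for which $\Lambda x=nx$. □

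**Example 7** (Polyhedral cones). Let $\Sigma$ be finitely generated and $0<\xi<1$. Any generator used in a representation of $(x_1-\xi)^2$ vanishes on the hyperplane $x_1=\xi$. This is possible for only finitely many $\xi$, so (14) gives $E_s\ge C^{-1}n^{-2}$, in line with [7]. Theorem 1 thus shows that semidefinite constraints raise the attainable order from at most two to six in the plane, and to four in higher dimensions.

## 6. Conclusion

We have replaced the density theorem of [13] by matching upper and lower bounds. For a fixed cone, with knots independent of the function, the largest attainable worst-case orders are as follows.

| Cones and knots | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| WSOS cones, uniform knots | 3 | 3 | 2 |
| WSOS or semidefinite representable cones, best knots | 6 | 4 | 4 |

Order four needs only a small part of $\mathcal T_6$. The proof of Theorem 1(a) works with the cone generated by the Bernstein basis of $\Pi_6$ and the squares of cubics. This cone requires one semidefinite block of order $\binom{d+3}{3}$ per cell.

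Some questions remain. The constants were obtained by compactness and are not explicit. The certificate degree 42 in the plane has not been optimized. The lower bounds do not cover knots adapted to the function, or cones that grow with the number of knots.
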